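# How Often Must Each Scenario Be Solved? Clusters and Certificates in the L-Shaped Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many second-stage solves are needed to pass the termination test of the L-shaped method when the $N$ scenarios are grouped into clusters and different clusters may be evaluated at different points. Let the target gap be $N^{-a}$, where $1-2^{1-p}<a<1-2^{-p}$ for an integer $p\ge1$, and let the first-stage dimension $n$ tend to infinity more slowly than any power of $N$. With $T$ equal clusters and one small one, and with $n/T$ bounded, the optimal worst-case number of solves per scenario is $p+1+n/T+o(1)$. Methods that evaluate every cluster at every point need order $n\log N$. For $T\ge n$, geometrically graded clusters reduce the term $n/T$ to order $e^{-T/n}$, and this exponential rate is optimal.

## 1 Introduction

We study the sampled two-stage stochastic linear program

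$$
\min_{x\in X}\ Q(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad
f_i(x)=c^{\top}x+\min\{q_i^{\top}v \mid Wv=h_i-H_ix,\ v\ge0\},
\tag{1}
$$

where $X\subset\mathbb R^n$ is a polytope. Solving the second-stage problem of scenario $i$ at a point yields the value of $f_i$ and an affine minorant, called a cut. The L-shaped method [1] assembles cuts into a lower model of $Q$. It stops when the minimum of the model is close to the value of $Q$ at a fully evaluated point.

In the grid implementation of Linderoth and Wright [2], the scenarios are divided into $T$ clusters, and a worker returns one cut per cluster. Their asynchronous algorithms keep several points under evaluation at once, but each point is submitted to all the clusters. Second-stage solves account for most of the work. We call $N$ such solves a *pass*. The largest run in [2] had $N=10^7$ and took about 40 passes.

Neither the model nor the termination test requires that every point go to every cluster. We therefore ask: *if each cluster may have its own evaluation points, how many passes does termination require, and how does this number depend on the clusters?*

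For a gap of $N^{-a}$ with $1-2^{1-p}<a<1-2^{-p}$, and for $T$ equal clusters together with one small one, the asymptotic answer is

$$
(p-1)\;+\;1\;+\;\Bigl(1+\frac nT\Bigr).
\tag{2}
$$

The three terms are the costs of finding a good point, evaluating it, and proving that it is good. Only the last depends on $T$. In particular, when $T\gg n$, aggregated cuts are asymptotically as effective as one cut per scenario. Section 2 defines the setting, Section 3 gives an algorithm that attains (2), and Section 4 proves a lower bound for arbitrary cluster sizes. The main result is Theorem 3 in Section 5.

The effect of aggregation has been studied by Birge and Louveaux [3], Trukhanov, Ntaimo, and Schaefer [4], and Biel and Johansson [5], through experiments and through iteration bounds that count linear pieces. Methods that skip some second-stage solves appear in [6, 7, 8]. These works give no matching lower bound on the number of solves.

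For general nonsmooth sums, optimal cutting-plane methods reach accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ passes [9]. Dong et al. [10] improve on this when each term involves few variables. Stochastic approximation, with the validation bounds of [11], covers accuracies down to about $N^{-1/2}$. The dimension-free methods of Woodworth and Srebro [12] use a stronger, proximal oracle and take about $N^{a-1/2}$ passes for $a>1/2$. Faster rates are known under additional structure [13] or under growth and regularity conditions [14]. Formula (2) needs no such conditions, and it identifies the number of passes up to an additive $o(1)$.

Several ingredients are borrowed. Correcting a subsampled objective by an affine term is the idea of Shamir, Srebro, and Zhang [15] and Jordan, Lee, and Yang [16] for smooth problems. We extend it to nonsmooth problems by choosing the correction from an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum [17]. Points are assigned to clusters by McNaughton's wrap-around rule [18], and the graded sizes are those of guided self-scheduling [19]. The lower bound uses pointer chasing [20]. Exponents involving $2^{-p}$ also arise for batched bandits [21].

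## 2 Clustered L-Shaped Methods

### 2.1 Tasks, Models, and Gaps

Throughout, $N\ge2$, logarithms are natural, and $Q^*=\min_XQ$. The two numerical bounds in the following assumption only fix the scale.

**Assumption 1.**

(i) The polytope $X$ is nonempty and has $\ell_\infty$ diameter at most 1.

(ii) Each $f_i$ is finite on $\mathbb R^n$. A solve at $y\in X$ returns $f_i(y)$ and a subgradient $g_i(y)$ with $\|g_i(y)\|_1\le1$. The selection $g_i(\cdot)$ is arbitrary but fixed, and is part of the instance.

The corresponding cut is $\ell_{i,y}(x)=f_i(y)+g_i(y)^{\top}(x-y)$.

A *layout* is a list of cluster sizes $w_0N,w_1N,\dots,w_TN$ with sum $N$. Empty clusters are allowed and are ignored. For a partition $\mathcal N_0,\dots,\mathcal N_T$ with these sizes, let $f_{[j]}$ and $\ell_{[j],y}$ be the averages of $f_i$ and $\ell_{i,y}$ over $\mathcal N_j$. Let $\ell_y$ be the average cut over all scenarios.

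The *task* $(j,y)$, with $y\in X$, returns $\ell_{[j],y}$ and costs $w_j$ passes. A *method* for a given layout knows $X$, chooses a partition, and then chooses tasks adaptively. It may randomize, and it learns about the $f_i$ only through tasks. It has *budget* $B$ if its total cost never exceeds $B$. Its final model is

$$
m(x)=\sum_{j=0}^T w_j\max\{\ell_{[j],y}(x)\mid (j,y)\text{ was performed}\}.
$$

The method ends by naming a point $\hat x$ at which all clusters have been evaluated. Its *gap* is

$$
Q(\hat x)-\min_{x\in X}m(x).
$$

This is the quantity tested by Algorithms LS and ALS of [2]. It always lies between $Q(\hat x)-Q^*$ and 1.

### 2.2 Layouts and Plans

We call $\mathcal N_0$ the *pilot* cluster. A layout is *balanced* if $w_0\le1/n$ and the other sizes differ by at most one.

To define a *graded* layout, put $T_2=\min(T,n)$ and $T_1=T-T_2$. After the pilot has been removed, each of the clusters $1,\dots,T_1$ in turn takes a fraction $1/(n+1)$ of the remaining scenarios, rounded down. The last $T_2$ clusters share the rest as evenly as possible.

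Let $\mu$ be a probability vector on at most $n+1$ points. A *plan* for $\mu$ is an array $\pi_{jy}\ge0$, for $j\ge1$, such that

$$
\sum_y\pi_{jy}=w_j,\qquad \sum_{j\ge1}\pi_{jy}=(1-w_0)\mu_y .
$$

Its *cost* is the total cost of the tasks $(j,y)$ with $\pi_{jy}>0$.

**Lemma 1.** *For every layout and every such $\mu$, there is a plan with at most $T+n$ positive entries and cost at most $1+n\max_{j\ge1}w_j$. For a graded layout the cost bound can be replaced by*

$$
1+\frac n{T_2}\Bigl(e^{-T_1/(n+1)}+\frac{T_1}N\Bigr)+\frac nN .
$$

*Proof.* Divide $[0,1-w_0]$ into consecutive intervals in two ways, first with lengths $w_j$ and then with lengths $(1-w_0)\mu_y$. Let $\pi_{jy}$ be the length of the overlap. The second division has at most $n$ interior endpoints, so there are at most $n$ tasks beyond one per cluster.

For a graded layout, regard $(1-w_0)\mu_y$ as the demand of $y$, and treat clusters $1,\dots,T_1$ in order. At each step some point has at least a fraction $1/(n+1)$ of the remaining demand, so the whole cluster can be assigned to that point. Apply the first construction to what is left. The last $T_2$ clusters hold at most $Ne^{-T_1/(n+1)}+T_1$ scenarios, which gives the bound. ∎

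## 3 A Staggered L-Shaped Method

### 3.1 Algorithm SLS

Fix a set $Y\subset X$ with $|Y|\le N^n$ such that each point of $X$ is within $\ell_\infty$ distance $1/N$ of $Y$. One obtains $Y$ by choosing a point of $X$ from each grid cell of side $1/N$ that meets $X$.

All optimization is done on the pilot cluster. Given a scalar $s\in(0,1]$ and an affine function $\psi$, the following procedure applies the center-of-gravity method to $F=sf_{[0]}+\psi$, whose cuts are $\phi_y=s\ell_{[0],y}+\psi$. Put $J=\lceil3n\log N\rceil$. Volumes and centroids refer to the affine hull of $X$.

**Procedure Pilot$(s,\psi)$**

1. Set $K\leftarrow X$.
2. Repeat $J$ times:
   - let $u$ be the centroid of $K$, and let $y\in Y$ be nearest to $u$;
   - perform task $(0,y)$;
   - if $\phi_y$ is constant on $X$, leave the loop;
   - set $K\leftarrow\{x\in K\mid\phi_y(x)\le\phi_y(u)\}$.
3. Let $\bar x$ be the evaluated point with the least value of $F$.
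4. Let $\mu$ maximize $\min_X\sum_y\mu_y\phi_y$ among probability vectors supported on at most $n+1$ evaluated points.
5. Return $(\bar x,\mu)$.

The algorithm corrects the pilot function $p-1$ times. It then spreads the last multiplier vector over the other clusters, and uses the pilot once more to absorb the remaining error.

**Algorithm SLS$(p)$**

1. Choose a uniformly random partition with the given layout. Set $\psi_1\leftarrow0$.
2. For $k=1,\dots,p$:
   - set $(x^k,\mu^k)\leftarrow\text{Pilot}(1,\psi_k)$;
   - if $k<p$, let $y^k$ be a point of largest weight in $\mu^k$, evaluate all clusters at $y^k$, and set $\psi_{k+1}\leftarrow\ell_{y^k}-\ell_{[0],y^k}$.
3. Take a plan $\pi$ for $\mu^p$ from Lemma 1 and perform its tasks. Set $\psi\leftarrow\sum_{j,y}\pi_{jy}\ell_{[j],y}$.
4. Call $\text{Pilot}(w_0,\psi)$.
5. Evaluate all clusters at $\hat x=x^p$, and stop.

The correction in step 2 is taken at the point with the largest multiplier, which need not be the best point found. This choice takes the place of smoothness in the analysis. The tasks of step 3, like those of a full evaluation, may run concurrently and return in any order.

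### 3.2 Analysis of Algorithm SLS

We first record the guarantee of the inner procedure. In each call made by the algorithm, the slopes of the $\phi_y$ have $\ell_1$ norm at most 3.

**Lemma 2.** *The output of Procedure Pilot satisfies $\sum_y\mu_y\phi_y(x)\ge F(\bar x)-6/N$ for all $x\in X$.*

*Proof.* If a cut is constant on $X$, that cut alone suffices. Otherwise we use Grünbaum's theorem [22]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final $K$ therefore has volume less than $N^{-n}\operatorname{vol}X$.

For any $x\in X$, the set $x+(X-x)/N$ must then contain a discarded point $x'$. At the step that discarded it,

$$
\phi_y(x)\ge\phi_y(x')-3/N\ge\phi_y(u)-3/N\ge F(y)-6/N.
$$

Thus the convex sets $\{x\in X\mid\phi_y(x)<F(\bar x)-6/N\}$ have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. Linear programming duality supplies the weights. ∎

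Next we compare linearization errors across clusters. Define

$$
D_i(x,y)=f_i(x)-\ell_{i,y}(x),
$$

and let $D_{[j]}$ and $D$ be its averages over $\mathcal N_j$ and over all scenarios. To treat $k=1$ like the other iterations, we introduce a symbol $y^0$ with constant cuts $\ell_{i,y^0}\equiv\min_Xf_i$. On $X$, each $D_i(\cdot,y)$ takes values in $[0,2]$ and is 2-Lipschitz in the $\ell_\infty$ norm. We write $D(x,\mu)=\sum_y\mu_yD(x,y)$, and likewise for $D_{[j]}$. Put $\Lambda=30n\log N$.

**Lemma 3.** *With probability at least $1-1/N$, we have*

$$
|D_{[j]}(x,y)-D(x,y)|\le\eta D(x,y)+\frac{\Lambda}{\eta w_jN}
\tag{3}
$$

*for all nonempty clusters $j$, all $x\in X$, all $y\in Y\cup\{y^0\}$, and all $\eta\in(0,1]$.*

*Proof.* Fix $j$, $y$, and $x\in Y$. Put $s=w_jN$ and $t=6n\log N$. The population $\{D_i(x,y)\}$ has variance at most $2D(x,y)$. Bernstein's inequality remains valid for sampling without replacement, by [23, Theorem 4]. Hence, except with probability $2e^{-t}$,

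$$
s|D_{[j]}-D|\le2\sqrt{sDt}+2t\le\eta sD+3t/\eta
\qquad\text{for all }\eta\in(0,1].
$$

There are at most $2N^{2n+1}$ triples $(j,x,y)$, so the total failure probability is at most $1/N$. Passing from $Y$ to $X$ adds at most 6 to the right-hand side. Finally, $3t+6\le\Lambda$. ∎

The following lemma describes one iteration. We use the notation

$$
E(x)=Q(x)-Q^*,\qquad \rho=\frac{16n\Lambda}{w_0N}=\frac{480\,n^2\log N}{w_0N}.
$$

**Lemma 4.** *Suppose that (3) holds and that $D(\cdot,y^{k-1})\le16n(E+\Delta)$ on $X$, for some $\Delta\ge0$. Let $\eta\in(0,1/2]$ and $r=\eta\Delta+\rho/\eta$. Then*

$$
E(x^k)\le6r,\qquad D(\cdot,\mu^k)\le(1+4\eta)E+8r\quad\text{on }X.
\tag{4}
$$

*If $k<p$, then also $D(\cdot,y^k)\le16n(E+r)$ on $X$.*

*Proof.* Up to an irrelevant constant when $k=1$, the function given to Procedure Pilot is

$$
F=Q+D_{[0]}(\cdot,y^{k-1})-D(\cdot,y^{k-1}).
$$

Applying (3) with $\eta/(16n)$ in place of $\eta$ gives $|F-Q|\le\eta E+r$.

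We have $D_{[0]}(x,\mu^k)=F(x)-\sum_y\mu^k_y\phi_y(x)$. By Lemma 2 this is at most $F(x)-F(x^k)+6/N$. Since $6/N\le r$, it follows that

$$
D_{[0]}(x,\mu^k)+(1-\eta)E(x^k)\le(1+\eta)E(x)+3r .
$$

Both terms on the left are nonnegative. Taking $x$ optimal gives $E(x^k)\le6r$.

Averaging (3) over $\mu^k$ gives $(1-\eta)D(x,\mu^k)\le D_{[0]}(x,\mu^k)+r$. The second bound in (4) follows, because $(1+\eta)/(1-\eta)\le1+4\eta$.

Finally, $D\ge0$ and the weight of $y^k$ is at least $1/(n+1)$. Therefore $D(x,y^k)\le(n+1)D(x,\mu^k)\le16n(E(x)+r)$. ∎

We can now bound the gap.

**Theorem 1.** *Suppose that $w_0>0$, $T\le n/w_0$, and $\rho\le1$. Algorithm SLS$(p)$ uses at most $p+(p+1)Jw_0$ passes in addition to the cost of its plan. With probability at least $1-1/N$, its gap is at most*

$$
64\rho^{\,1-2^{-p}}+80\rho/w_0 .
$$

*The point $\hat x$ is known after at most $p-1+pJw_0$ passes.*

*Proof.* The costs can be read from the algorithm. Assume (3), and put $\Delta_k=4\rho^{1-2^{-k}}$ and $\eta_k=\frac12\rho^{2^{-k}}$. Then $\eta_k\Delta_{k-1}+\rho/\eta_k=\Delta_k$. Since $D(\cdot,y^0)\le1$, Lemma 4 and induction give $D(\cdot,y^{p-1})\le16n(E+\Delta_{p-1})$.

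For $k=p$, apply Lemma 4 with $\eta=\min(\eta_p,w_0/5)$. Then (4) holds with $r\le\Delta_p+5\rho/w_0$.

Let $G=w_0f_{[0]}+\psi$ be the function minimized in step 4. Applying (3) to each positive entry of the plan, and using $\pi_{jy}\le w_j$, we obtain

$$
Q(x)-G(x)=\sum_{j,y}\pi_{jy}D_{[j]}(x,y)
\le(1+\eta)(1-w_0)D(x,\mu^p)+\frac{(T+n)\Lambda}{\eta N}.
$$

The last term is at most $\rho/\eta\le r$. Moreover, $(1+\eta)(1+4\eta)(1-w_0)\le e^{5\eta-w_0}\le1$. By (4), we conclude that $Q-G\le E+9r$, that is, $G\ge Q^*-9r$ on $X$.

The model of each cluster dominates every convex combination of its cuts. Lemma 2, applied to step 4, therefore gives

$$
\min_Xm\ge\min_XG-6/N\ge Q^*-10r .
$$

Since $E(\hat x)\le6r$, the gap is at most $16r$. ∎

## 4 Lower Bounds

The instances in this section have two parts. The first hides the location of the solution behind $d$ successive sums of scenario data, each of which takes almost a pass to learn. The second requires many different cuts, all of which are available only near that location. Consequently the two costs add.

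### 4.1 A Family of Instances

Fix an integer $d\ge0$ and numbers $\delta\in(0,1/2)$, $\beta_0\in(0,1]$, and $V\ge1$. Define the constants

$$
\bar B=d+2+V,\quad R=\lceil16(d+1)^2\bar B/\delta\rceil,\quad L=2R^3+2,\quad \alpha=\frac1{6L^3R^2}.
$$

We assume that $N\ge n\ge n_0$, where $n_0\ge2L^2R^2$ is sufficiently large in terms of these constants. Put

$$
\omega_k=\Bigl(\frac N{2L^2R^2}\Bigr)^{2^{-k}},\qquad \sigma_k=LR\,\omega_k,\qquad \gamma=\frac{\alpha^d\omega_d}{4LN}.
$$

Then $\omega_k\ge1$, $\sigma_1^2=N/2$, and $\sigma_{k+1}^2=L^2R^2\omega_k$. Also, $\gamma$ is a positive constant times $N^{-(1-2^{-d})}$.

The variable is $x=(u^1,\dots,u^d,z)$. Each $u^k$ lies in the unit simplex of $\mathbb R^L$, and $z$ lies in the unit simplex of $\mathbb R^{n-dL}$. We let $u^0$ denote the constant unit vector $e_1$.

Given $\beta\in[\beta_0,1]$, define a probability vector $\lambda$ on the indices of $z$. There are $L$ *heavy* indices, each of weight $(1-\beta)/L$. The other $\nu=n-(d+1)L$ indices are *light*, each of weight $\beta/\nu$.

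Let $\kappa=(1/L,2/L,\dots,1)$. For $1\le k\le d$, define thresholds $t_{k,l}\in[0,N]$ and cost vectors $c_k\in[-1,0]^L$ by

$$
t_{k,l}=\sigma_k^2+(R^3+1-l)\frac{\sigma_k}{R^2}\quad(1\le l<L),
\qquad (c_k)_b=-\frac1{LN}\sum_{l<b}t_{k,l}.
$$

Let the $\xi_{ikb}$ be independent Bernoulli variables with means $\sigma_k^2/N$, and set

$$
\begin{aligned}
f_i(x)={}&\sum_{k=1}^d\alpha^k\Bigl[c_k^{\top}u^k+\sum_{b=1}^L\xi_{ikb}\bigl(\kappa^{\top}u^k+3u^{k-1}_b-3\bigr)_+\Bigr]\\
&+\gamma\Bigl[\bigl(\max_lz_l+3\max_bu^d_b-3\bigr)_+-\lambda^{\top}z\Bigr].
\end{aligned}
\tag{5}
$$

On $X$ this function has the form (1), with one recourse variable for each positive part, together with slacks. A term with $\xi_{ikb}=0$ can be switched off by subtracting 2 inside its positive part. Thus the recourse is complete, the scenarios are independent and identically distributed, and only the right-hand side is random.

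The subgradient selection gives slope zero to a positive part whose argument is nonpositive, and breaks ties in the maxima by least index. We say that $x$ *selects* $b$ at level $k$ if $u^k_b>2/3$. At most one index is selected at each level. A solve of scenario $i$ depends on $\xi_{ikb}$ only if its point selects $b$ at level $k-1$. The subgradients have $\ell_1$ norm at most $2\alpha(2L+3)+5\gamma\le1$, so Assumption 1 holds.

Define the *pointers* by $b_0=1$ and

$$
S_k=\sum_i\xi_{i,k,b_{k-1}},\qquad b_k=1+\#\{l\mid t_{k,l}\ge S_k\}.
$$

Put $u^*=(e_{b_1},\dots,e_{b_d})$. The instance is *regular* if, for all $k$ and $l$,

$$
|S_k-\sigma_k^2|<R\sigma_k,\qquad |S_k-t_{k,l}|\ge\omega_k .
$$

On a regular instance, $1<b_k<L$ for $k\ge1$.

### 4.2 Analysis of the Instances

We use the following standard estimate:

$$
\max_j\Pr[\operatorname{Bin}(s,q)=j]\le(sq)^{-1/2}\qquad(0<q\le1/2).
\tag{6}
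$$

It follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-sqt^2/\pi^2)$ for $|t|\le\pi$.

We begin by locating the solution. Let $Q^\circ(u)$ be the average over $i$ of the first line of (5).

**Lemma 5.** *The instance is regular with probability at least $1-4d/R$. On a regular instance, $Q^*=Q^\circ(u^*)$ and*

$$
Q(x)-Q^*\ge\gamma(1-u^d_{b_d})\qquad\text{for all }x\in X.
\tag{7}
$$

*Proof.* The pointer $b_{k-1}$ depends only on earlier levels, so $S_k$ is binomial with mean $\sigma_k^2$. By Chebyshev's inequality, the first regularity condition fails at level $k$ with probability at most $R^{-2}$. By (6), the second fails with probability at most $3L\omega_k/\sigma_k=3/R$.

Now suppose that the instance is regular, and put $\epsilon_k=1-u^k_{b_k}$. Keeping only the terms with $b=b_{k-1}$ and removing their positive parts, we obtain

$$
Q^\circ(u)\ge\sum_{k=1}^d\alpha^k\Bigl[\bigl(c_k+\tfrac{S_k}N\kappa\bigr)^{\top}u^k-\tfrac{3S_k}N\epsilon_{k-1}\Bigr],
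$$

with equality at $u^*$. The successive differences of the entries of $c_k+S_k\kappa/N$ are $(S_k-t_{k,l})/(LN)$. Hence entry $b_k$ is the smallest, by a margin of at least $\omega_k/(LN)$.

For $k<d$ we have $3\alpha S_{k+1}\le6\alpha\sigma_{k+1}^2=\omega_k/L$. The margin at level $k$ therefore covers the negative term at level $k+1$, and

$$
Q^\circ(u)-Q^\circ(u^*)\ge4\gamma\epsilon_d .
$$

The second line of (5) is at least $-3\gamma\epsilon_d$. It vanishes when $u=u^*$ and $z$ is uniform. Both claims follow. ∎

Call a solve *$k$-aligned* if its point selects $b_k$ at level $k$. Let $Z$ be the number of $d$-aligned solves in a run. The next lemma shows that almost $d$ passes must precede any substantial number of them.

**Lemma 6.** *Consider a deterministic procedure that makes at most $BN$ single-scenario solves, where $B\le\bar B$. With probability at least $1/2$, the instance is regular and*

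$$
Z/N\le(B-d)_++\delta .
\tag{8}
$$

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. For $1\le k\le d$, let $\tau_k$ be the first time at which $N-\lceil N/R^2\rceil$ distinct scenarios have received a $(k-1)$-aligned solve. If this never happens, let $\tau_k$ be the end of the run. Let $U_k$ be the number of $k$-aligned solves up to time $\tau_k$. Put $\tau_0=U_0=0$.

Condition on the levels below $k$, which fixes $b_{k-1}$, and then on all variables outside the column $(\xi_{i,k,b_{k-1}})_i$. Reveal an entry of this column when its scenario first receives a $(k-1)$-aligned solve. At time $\tau_k$ at least $N/R^2$ entries are unrevealed, and conditionally they remain independent with their original law.

By (6), each value of $S_k$ then has conditional probability at most $R/\sigma_k$. Each pointer value $b$ with $1<b<L$ corresponds to at most $2\sigma_k/R^2$ values of $S_k$, so it has conditional probability at most $2/R$. Each solve made so far selects at most one index at level $k$. Therefore

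$$
\mathbb E\bigl[U_k\,\mathbf 1_{\{1<b_k<L\}}\bigr]\le2\bar BN/R .
$$

By Markov's inequality and Lemma 5, the instance is regular and all $U_k\le\delta N/(2d)$, except with probability at most

$$
4d/R+4d^2\bar B/(\delta R)\le1/2 .
$$

Work on this event, and suppose that $Z>\delta N$, since otherwise (8) holds. At least $Z-U_d>0$ solves then follow time $\tau_d$.

If $\tau_k$ precedes the end of the run, at least $(1-\delta/(2d))N$ solves up to that time are $(k-1)$-aligned. This number exceeds $U_{k-1}$. It follows that $\tau_{k-1}<\tau_k$ and

$$
\tau_k-\tau_{k-1}\ge(1-\delta/(2d))N-U_{k-1}.
$$

By downward induction this holds for $k=d,\dots,1$. Summing gives $BN\ge Z+(d-\delta)N$. ∎

We now count the aligned solves that a small gap requires. For a layout, define

$$
\Phi(v)=\sum_{j:\ nw_j<v}w_j,\qquad I=\int_\beta^V\bigl(1-\Phi(v)/\beta\bigr)_+\,dv .
$$

**Lemma 7.** *If a run on a regular instance has gap less than $\gamma/n^2$, then $Z/N>2+I-2\delta$.*

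*Proof.* By (7), the point $\hat x$ selects $b_d$ at level $d$. Its evaluation contributes 1 to $Z/N$.

The positive part in the second line of (5) is common to all scenarios. Say that a task *collects* the index $l$ if its cut for this term is $z_l+3u^d_{b_d}-3$. Such a task consists of $d$-aligned solves. Every other cut for this term is nonpositive when $u=u^*$.

For a set $A$ of indices, let $\Gamma(A)$ be the total weight of the clusters that collected some index in $A$. If $A$ is nonempty and $z$ is uniform on $A$, then

$$
m(u^*,z)\le Q^*+\gamma\,\frac{\Gamma(A)-\lambda(A)}{|A|}.
$$

The bound on the gap therefore implies

$$
\Gamma(A)\ge\lambda(A)-|A|/n^2\qquad\text{for every }A.
\tag{9}
$$

Let $\hat l$ be the index collected at $\hat x$, or any index if none is collected there. A task collects at most one index, so

$$
Z/N\ge1+\sum_{l\ne\hat l}\Gamma(\{l\}).
$$

By (9), the heavy indices contribute at least $1-\beta-1/L-1/n$ to the sum.

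The light indices contribute at least $n^{-1}\int_0^VM(v)\,dv$, where $M(v)$ counts the light $l\ne\hat l$ with $n\Gamma(\{l\})\ge v$. For $v\le\beta-1/n$, inequality (9) for singletons gives $M(v)\ge\nu-1$.

For general $v$, let $A$ be the set of light indices with $n\Gamma(\{l\})<v$. Only clusters with $nw_j<v$ can have collected them, so (9) gives $\beta|A|/\nu\le\Phi(v)+1/n$. Hence

$$
M(v)\ge\nu\bigl(1-\Phi(v)/\beta\bigr)_+-1/\beta-1 .
$$

Adding the contributions yields $Z/N\ge2+I-1/L-O(1/n)$, with a constant that depends only on $d,\delta,\beta_0,V$. Since $1/L\le\delta$ and $n\ge n_0$, the claim follows. ∎

Combining the last two lemmas gives the lower bound.

**Theorem 2.** *Fix $d,\delta,\beta_0,V$ as above. There are $c_*>0$ and $n_0$ such that the following statements hold for $N\ge n\ge n_0$, every layout, every $\beta\in[\beta_0,1]$, and every method with budget $B$.*

*(i) If $B\le d+2+I-3\delta$, then on some instance the expected gap is at least $c_*n^{-2}N^{-(1-2^{-d})}$.*

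*(ii) If $B\le d-2\delta$, and the method need only output a point $\hat x\in X$, then on some instance $\mathbb E\,Q(\hat x)-Q^*\ge c_*N^{-(1-2^{-d})}$.*

*Proof.* Fix the random choices of the method, and simulate each task by single-scenario solves.

In case (i), inequality (8) gives $Z/N\le2+I-2\delta$. By Lemmas 6 and 7, the gap is at least $\gamma/n^2$ with probability at least $1/2$.

In case (ii), append one pass at $\hat x$. Then (8) gives $Z<N$, so $\hat x$ does not select $b_d$. By (7), its error is at least $\gamma/3$ with probability at least $1/2$.

Averaging over the random choices of the method, and then fixing a worst realization of $\xi$, proves both statements. ∎

## 5 The Optimal Number of Passes

### 5.1 Matching the Bounds

For given $N,n,T$, and $\epsilon$, consider methods whose expected gap is at most $\epsilon$ on every instance satisfying Assumption 1. Let $B_{\rm bal}$ be the infimum of their budgets over balanced layouts, and $B_{\rm opt}$ the infimum over all layouts. Let $B_{\rm find}$ be the infimum over all layouts when the only requirement is an output with $\mathbb E\,Q(\hat x)-Q^*\le\epsilon$.

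**Theorem 3.** *Fix an integer $p\ge1$ and a number $a$ with $1-2^{1-p}<a<1-2^{-p}$, and put $\epsilon=N^{-a}$. Let $N\to\infty$ with*

$$
n\to\infty,\qquad \log n=o(\log N),\qquad T\le N,\qquad n/T\to\theta\in[0,\infty).
$$

*(i) $B_{\rm bal}\to p+1+\theta$.*

*(ii) Every limit point $\zeta$ of $B_{\rm opt}-(p+1)$ satisfies*

$$
\begin{cases}
\zeta=0,&\theta=0,\\[2pt]
\frac1{67}\theta^2e^{-1/\theta}\le\zeta\le e^{1-1/\theta},&0<\theta\le1,\\[2pt]
\theta-1\le\zeta\le\theta,&\theta\ge1 .
\end{cases}
$$

*(iii) $B_{\rm find}\to p-1$. This holds for any $T\ge1$, without the condition on $n/T$.*

*Proof.* For the upper bounds, take a pilot of $\lfloor N/(n\log^2N)\rfloor$ scenarios. Then $Jw_0\to0$, and both $\rho$ and $\rho/w_0$ are $N^{-1+o(1)}$.

If $T>n^2$, combine the balanced clusters into at most $n^2$ groups, each of weight at most $4/n^2$, and treat each group as one cluster. The true model dominates the model of the groups, so Theorem 1 applies in all cases. The expected gap is at most $N^{-(1-2^{-p})+o(1)}$, which is eventually below $\epsilon$.

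By Lemma 1, the plan costs at most $1+\theta+o(1)$ for a balanced layout. For a graded layout with $0<\theta\le1$, it costs at most $1+e^{1-1/\theta}+o(1)$. For (iii), combine all clusters other than the pilot and stop as soon as $x^p$ is known.

For the lower bounds, use Theorem 2 with $d=p-1$. Since $a>1-2^{-d}$ and $n=N^{o(1)}$, both of its bounds eventually exceed $\epsilon$. Letting $\delta\downarrow0$ proves (iii). Since $I\ge0$, it also settles the case $\theta=0$. It remains to estimate $I$ when $\theta>0$.

For balanced layouts, $\Phi(v)\le1/n$ for each fixed $v<\theta$ and all large $N$. With $V=\max(1,\theta)$ and $\beta=\beta_0$, we get $I\ge\theta-\beta_0-o(1)$. Letting $\beta_0\downarrow0$ proves (i).

For arbitrary layouts, termwise integration gives

$$
\int_0^\infty\frac{\Phi(v)}{v^2}\,dv\le\frac{T+1}n=\frac1\theta+o(1).
\tag{10}
$$

Suppose that $\theta\ge1$, and take $\beta=1$ and $V>\theta$. We have $1-\Phi\ge1-\theta^2\Phi/v^2$ on $[1,\theta]$, and $1-\Phi\ge\theta^2(1-\Phi)/v^2$ on $[\theta,V]$. By (10), $I\ge\theta-1-\theta^2/V-o(1)$. Now let $V\to\infty$.

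Suppose instead that $0<\theta\le1$. Take $V=2$, $\beta_0=e^{-2-1/\theta}$, and $h=\theta/3$. For large $N$, some $\beta\in[\beta_0,1]$ satisfies

$$
\Phi((1+h)\beta)\le(1-h)\beta .
$$

Otherwise the integral in (10) would be at least

$$
\frac{1-h}{1+h}\log\frac1{\beta_0}\ \ge\ \frac{2+1/\theta}{1+\theta}\ >\ \frac1\theta .
$$

For this $\beta$, the integrand of $I$ is at least $h$ on $[\beta,(1+h)\beta]$. Thus $I\ge h^2\beta_0\ge\theta^2e^{-1/\theta}/67$. ∎

### 5.2 Discussion

Both of our departures from [2], staggered points and a small cluster, are needed. When all scenarios are identical, a task is one first-order query to a single convex function. Minimizing an $\ell_\infty$-Lipschitz piecewise linear convex function over a box to accuracy $\epsilon$ requires $\Omega(n\log(1/\epsilon))$ queries in the worst case, even with randomization [9, 24]. Hence a method that evaluates all clusters at each of its points needs $\Omega(n\log N)$ passes for every $T$. A method with $T$ equal clusters and no pilot needs $\Omega((n/T)\log N)$ passes.

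By contrast, Theorem 1 with $T=1$ gives $n+p+1+o(1)$ passes. Splitting off one small cluster already removes the logarithm. The restriction $a<1$ is also necessary: for $a\ge1$, Theorem 2 applies with every $d$, so the number of passes is unbounded.

The lower bounds concern methods that see scenarios only through solves at feasible points. They do not apply to methods that inspect the second-stage data directly, for example to share dual solutions between scenarios.

## 6 Conclusions

We have determined the asymptotic number of second-stage solves per scenario that a balanced clustering needs in order to certify a gap. The accuracy enters through an integer that increases at the exponents $1/2,3/4,7/8,\dots$, and the clustering enters through the additive term $n/T$. The optimal method uses ordinary aggregated cuts and stores no cuts for individual scenarios.

Three matters remain open. We have not treated the boundary exponents $a=1-2^{-p}$. For the best unequal layout we have determined the exponential rate in $T/n$, but not the exact limit. Finally, the polynomial factors in Theorem 1 are too large to give a guarantee at the problem sizes of [2], and we have not counted the master's arithmetic. Whether the method saves work at those sizes, with a practical bundle method in place of Procedure Pilot, would have to be tested computationally.
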